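\documentclass{amsart}
\usepackage{amsthm, amsmath, amssymb, enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\GHP}{d_{\mathrm{GHP}}}
\newcommand{\Br}{\mathrm{Br}}

\title{Stability for Almost Every Slice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
An interleaving of multi-parameter hierarchical clusterings need not restrict to axis-parallel slices. In particular, the Lesnick clustering $L_kY$ at a fixed density $k$, which is the hierarchy behind HDBSCAN, is known to be discontinuous in the data. We first show that, once small clusters are pruned, most slices of any bounded hierarchical clustering are Lipschitz stable against all perturbations at once. The constants do not depend on the size or the dimension of the data.

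We then turn to $L_kY$ without pruning. For every compact metric probability space $Y$ and almost every $k$, the merge tree of $L_k$ is Lipschitz at $Y$ for the Gromov--Hausdorff--Prokhorov distance. For $Y\subseteq\RR^d$ with $d\geq2$, the Lipschitz constant is $O(\eta^{-2+1/d})$ outside a set of densities of measure $\eta$. Interleavings that follow every individual point, and so every layer point, satisfy a H\"older bound with exponent $1/(d+1)$. Both exponents are optimal.

\section{Introduction}

A hierarchical clustering method is stable if it assigns nearby hierarchies to nearby data sets. Single linkage is stable \cite{CM}, but it takes no account of density. To include density, let $Y$ be a compact metric space with a probability measure, such as a finite data set with equal weights. A point is a core point at scale $s$ and density $k$ if the ball of radius $s$ around it has mass at least $k$. Joining core points at distance at most $s$ gives a clustering, $LY(s,k)$, whose clusters are the path components of the Lesnick, or degree-Rips, complex \cite{LW}.

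In applications, one of the two parameters is usually frozen. The slice $L_kY=LY(-,k)$ is the HDBSCAN* hierarchy \cite{CMZS}, and is Wishart's form of robust single linkage \cite{CDKL}. It is also the subject of the theory of branch points and layer points \cite{Layers, Branches, Adamyk}. Branch points record where clusters are born or merge, and layer points record every change in the membership of a cluster. The other slice, $P_sY=LY(s,-)$, clusters the superlevel sets of a density estimate with bandwidth $s$.

Rolle and Scoccola \cite{RS} prove that the two-parameter clustering is Lipschitz for the Gromov--Hausdorff--Prokhorov distance, $\GHP$, as are its slices along slanted lines. They also show that $L_k$ and $P_s$ are discontinuous, which is their reason for replacing these slices by slanted ones. Blumberg and Lesnick \cite{BL} remove the Hausdorff hypothesis at the cost of a factor of $3$ in the scale, but their interleavings shift the density as well. As Adamyk points out \cite{Adamyk}, an interleaving that shifts the density does not induce an interleaving at a fixed density.

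The known results at a fixed density use other measures of closeness. Jardine \cite{LS} compares $X\subseteq Y$ at the same integer number of neighbours, assuming that their configuration spaces are close in Hausdorff distance. Adamyk \cite{Adamyk} compares $L_kY$ with the single linkage clustering of a sample $X$, and obtains a retract of layer points. The error there includes a nearest neighbour radius, and it does not vanish even when $X=Y$.

We show that the axis-parallel slices are themselves stable, for almost every value of the frozen parameter. Write $d_T$ for the interleaving distance between merge trees. Our main result (Theorem~\ref{thm:main}) states that, for every $Y$ and almost every $k$, there is a constant $C$ such that
\[ d_T(L_kX,L_kY)\leq C\,\GHP(X,Y)\quad\text{for all } X. \]
The same is true of $P_s$ for almost every $s$. No regularity is assumed of the spaces or the measures. The exceptional set depends only on $Y$, so $X$ may be chosen by an adversary who knows $k$.

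This has uniform versions, which are the relevant ones for finite data. Let $Y$ have diameter at most $1$, put $\epsilon=\GHP(X,Y)$, and exclude a fraction $\eta$ of the parameter values. The shift in the interleaving is then at most $2\epsilon$ plus the following term.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Object & Space $Y$ & Term & \\ \hline
merge tree & in $\RR^d$, $d\geq 2$ & $C_d\,\eta^{-2+1/d}\,\epsilon$ & Theorem~\ref{thm:main}\\
pruned merge tree & arbitrary & $C\,\eta^{-2}\,\epsilon$ & Corollary~\ref{cor:pruned}\\
clusters with all their points & in $\RR^d$ & $C\,(\epsilon/\eta)^{1/(d+1)}$ & Theorem~\ref{thm:layers}
\end{tabular}
\end{center}
The pruned tree is the condensed tree of HDBSCAN*, and its parameters are the density and the minimum cluster mass. Every exponent in the table is optimal (Section~\ref{sec:examples}). Thus the branching of $L_kY$ is Lipschitz stable in every dimension, while the stability of its layers deteriorates as the dimension grows. For a sample $X\subseteq Y$, we also obtain a retract theorem whose error vanishes when $X=Y$ (Corollary~\ref{cor:retract}).

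The proofs for trees exchange the roles of the two parameters. At a fixed scale, only boundedly many disjoint intervals of densities can contain an essential change in the clustering. Integrating over scales shows that a typical short interval contains such a change at very few scales, and at the remaining scales the shift in density can be undone. It is not enough to count the branch points of $Y$ here, because a perturbation can create long branches which have no counterpart in $Y$. We count instead the failures of a stronger condition on $Y$, which rules out such branches in every nearby space.

Rinaldo, Singh, Nugent and Wasserman \cite{RSNW} use a related notion of a stable level for kernel density estimates, as a hypothesis. Chazal, Cohen-Steiner and M\'erigot \cite{CCM} repair the instability of the nearest neighbour radius by averaging it over densities. Our results concern the unmodified hierarchy. They do not give robustness to outliers, since $\GHP$ includes the Hausdorff distance, and they do not address the selection of a flat clustering from the tree.

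\section{Slices}

\subsection{Interleavings}
A clustering of a set is a family of disjoint, non-empty subsets. We write $\mathcal A\leq\mathcal B$ if every cluster of $\mathcal A$ lies in a cluster of $\mathcal B$, and call the resulting map $\mathcal A\to\mathcal B$ the containment map. All diagrams of containment maps commute. An $n$-parameter hierarchical clustering is an order preserving map from $\RR^n$ to clusterings. The $\vec v$-hierarchical clusterings of \cite{RS, Adamyk} take this form after the signs of the contravariant parameters are changed.

A correspondence is a subset $R\subseteq X\times Y$ that projects onto both factors. Once $R$ is fixed, we pull back clusterings of $X$ and of $Y$ to clusterings of $R$, and compare them there. For a subset $A$ of either factor, $R(A)$ is the set of points in the other factor that are related to a point of $A$.

\begin{defn}
Let $E$ and $H$ be single parameter hierarchical clusterings of $X$ and $Y$, and let $\alpha\geq0$.
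\begin{enumerate}[label=\roman*.)]
\item A tree interleaving with shift $\alpha$ consists of maps $\varphi:E(s)\to H(s+\alpha)$ and $\psi:H(s)\to E(s+\alpha)$, natural in $s$, such that $\psi\varphi$ and $\varphi\psi$ are containment maps. The infimum of these shifts is $d_T(E,H)$.
\item A correspondence $R$ gives a labelled interleaving with shift $\alpha$ if $E(s)\leq H(s+\alpha)$ and $H(s)\leq E(s+\alpha)$ for all $s$. It does so off $N\subseteq Y$ if these relations hold for the clusterings restricted to $\{(x,y)\in R \mid y\notin N\}$.
\end{enumerate}
\end{defn}

The first notion is the interleaving of merge trees \cite{MBW}. The second, from \cite{RS}, implies the first, and also controls the scale at which each point joins its cluster. We will use the following trivial bound. If $E$ and $H$ are both empty for $s<s_0$, and both consist of the whole set for $s\geq s_0+\alpha$, then every correspondence gives a labelled interleaving with shift $\alpha$.

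\subsection{Regular Values}
An interleaving of multi-parameter clusterings traps a slice of one clustering between two nearby slices of the other. Accordingly, let $H^-$, $H$, $H^+$ and $E$ be single parameter hierarchical clusterings of one set, and let $\delta\geq0$. Suppose that, for all $t$,
\begin{equation}\label{eq:sandwich}
H^-(t)\leq H(t)\leq H^+(t),\qquad H^-(t)\leq E(t+\delta),\qquad E(t-\delta)\leq H^+(t).
\end{equation}

\begin{defn}
A number $t$ is a regular value of (\ref{eq:sandwich}) if
\begin{enumerate}[label=(R\arabic*)]
\item the maps $H^-(t)\to H(t)\to H^+(t)$ are bijections, and
\item whenever $S\in E(t-\delta)$ and $A\in H^-(t)$ lie in the same cluster of $H^+(t)$, they lie in the same cluster of $E(t+\delta)$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:sandwich}
If every interval of length greater than $\gamma_0$ contains a regular value, then $d_T(E,H)\leq\delta+\gamma_0$.
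\end{lem}
\begin{proof}
Take $\gamma>\gamma_0$ and put $\alpha=\delta+\gamma$. Using (R1), define
\begin{align*}
\varphi&: E(s)\to H^+(t)\cong H(t)\to H(s+\alpha) &&\text{for a regular } t\in[s+\delta,s+\alpha],\\
\psi&: H(s)\to H(t)\cong H^-(t)\to E(s+\alpha) &&\text{for a regular } t\in[s,s+\gamma].
\end{align*}
The bijections in (R1), and hence their inverses, commute with the containment maps between regular values. So $\varphi$ and $\psi$ do not depend on the choice of $t$, and are natural in $s$.

Let $B\in H(s)$, choose $t$ as in the definition of $\psi(B)$, and let $A\in H^-(t)$ lie in the same cluster of $H(t)$ as $B$. Then $\psi(B)$ contains $A$. The regular value used to define $\varphi\psi(B)$ is at least $t$, so $\varphi\psi(B)$ also contains $A$. It therefore contains $B$.

Now let $S\in E(s)$, choose $t$ as in the definition of $\varphi(S)$, and let $A\in H^-(t)$ lie in the same cluster of $H^+(t)$ as $S$. In the same way, $\varphi(S)$ and $\psi\varphi(S)$ contain $A$. By (R2), $S$ and $A$ lie in one cluster of $E(t+\delta)$. Since $t+\delta\leq s+2\alpha$, the cluster $\psi\varphi(S)$ contains $S$.
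\end{proof}

Two elementary facts will be used to find regular values. Given finite clusterings $\emptyset=\mathcal A_0\leq\mathcal A_1\leq\cdots\leq\mathcal A_r$, call a cluster of $\mathcal A_i$ new if it contains no cluster of $\mathcal A_{i-1}$.

\begin{lem}\label{lem:new}
The new clusters are pairwise disjoint. Their number is at least the number of maps $\mathcal A_{i-1}\to\mathcal A_i$ that are not injective.
\end{lem}
\begin{proof}
A new cluster is disjoint from every cluster at an earlier stage, which gives the first claim. If there are $n_i$ new clusters in $\mathcal A_i$, then $|\mathcal A_i|\leq|\mathcal A_{i-1}|+n_i$, with strict inequality when the map is not injective. Summing over $i$ gives the second claim.
\end{proof}

The next lemma is the covering argument behind the Hardy--Littlewood maximal inequality.

\begin{lem}\label{lem:cover}
Let $G$ be a nonnegative function on the closed subintervals of a bounded interval $J$. Suppose $\sum_j G(I_j)\leq V$ for every finite family of disjoint closed subintervals of positive length, and let $M>0$. Then, for all $k$ outside a set of measure at most $10V/M$,
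\[ G([k-\epsilon,k+\epsilon])\leq M\epsilon\quad\text{whenever $\epsilon>0$ and $[k-\epsilon,k+\epsilon]\subseteq J$}. \]
\end{lem}
\begin{proof}
Consider all intervals that violate the inequality. By Vitali's covering lemma, there is a countable disjoint subfamily whose fivefold enlargements cover them all. The radii in this subfamily sum to at most $V/M$.
\end{proof}

\subsection{Pruned Slices}
A data space is a compact metric space $Y$ with a Borel probability measure $\mu_Y$, which need not have full support. We write $\mu$ for $\mu_Y$. Let $H$ be an $n$-parameter hierarchical clustering of $Y$ with closed clusters, where $n\geq2$. For $p=(\vec w,\tau)\in\RR^{n-1}\times(0,1)$, the pruned slice of $H$ at $p$ is
\[ H_p(s)=\{S\in H(s,\vec w)\mid \mu(S)\geq\tau\}. \]

Let $E$ be another such clustering, of a data space $X$. We say that $E$ is $(\delta,\epsilon)$-close to $H$ by way of a closed correspondence $R$ if
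\[ E(s,\vec w)\leq H(s+\delta,\vec w+\epsilon\vec 1\,),\qquad H(s,\vec w)\leq E(s+\delta,\vec w+\epsilon\vec 1\,) \]
for all $(s,\vec w)$, and
\begin{equation}\label{eq:prokhorov}
\mu_X(A)\leq\mu_Y(R(A))+\epsilon,\qquad \mu_Y(B)\leq\mu_X(R(B))+\epsilon
\end{equation}
for all closed $A\subseteq X$ and $B\subseteq Y$. This is a variant of the measured interleavings of \cite{RS}.

\begin{theorem}\label{thm:pruned}
Let $W\subseteq\RR^{n-1}$ be a product of open intervals of length one, and let $D>0$. Suppose that, for $\vec w\in W$, the clustering $H(s,\vec w)$ is empty when $s<0$ and is $\{Y\}$ when $s\geq D$. For $0<\eta<1$, put
\[ \kappa=\frac{\eta}{2n+2},\qquad M=\frac{15\cdot 2^nD}{\kappa^2}. \]
There is a set $K\subseteq W\times(0,1)$ of volume at least $1-\eta$ with the following property. If $p\in K$, and $E$ is $(\delta,\epsilon)$-close to $H$ by way of $R$ with $0<\epsilon\leq\kappa$, then
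\begin{enumerate}[label=\roman*.)]
\item $d_T(E_p,H_p)\leq\delta+M\epsilon$, and
\item for every $0<\beta\leq1$, $R$ gives a labelled interleaving of $E_p$ and $H_p$ with shift $\delta+2M\epsilon/\beta$, off a set of mass at most $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Omega=W\times(\kappa,1)$, with $(\vec w,\tau)\leq(\vec w',\tau')$ when $\vec w\leq\vec w'$ and $\tau\geq\tau'$. Then $H_p$ increases with $p$. Let $U_p(t)$ be the union of the clusters of $H_p(t)$, and let $b_p(y)=\inf\{t\mid y\in U_p(t)\}\in[0,D]$.

For $p\leq p'$ in $\Omega$, call $t$ quiet for $(p,p')$ if $H_p(t)\to H_{p'}(t)$ is injective and
\[ \mu\big(U_{p'}(t)\setminus U_p(t)\big)<\kappa. \]
In that case, every subset of $U_{p'}(t)$ of mass at least $\kappa$ meets $U_p(t)$. So $H_p(t)\to H_q(t)$ is a bijection whenever $p\leq q\leq p'$, and $t$ is quiet for every pair between $p$ and $p'$. All $t\notin[0,D]$ are quiet. Let $\gamma(p,p')$ be the supremum of the lengths of the intervals with no quiet value, and put
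\[ G(p,p')=\gamma(p,p')+\frac1\kappa\int (b_p-b_{p'})\,d\mu. \]
This can only increase when $p$ decreases or $p'$ increases.

Consider a chain $p_1\leq p_1'\leq p_2\leq p_2'\leq\cdots\leq p_r'$, and fix $t$. At most $1/\kappa$ of the pairs $(p_j,p_j')$ fail the mass condition. By Lemma~\ref{lem:new}, at most $1/\kappa$ fail injectivity, since new clusters are disjoint and have mass at least $\kappa$. If we choose for each pair an interval with no quiet value, these intervals therefore cover $[0,D]$ at most $2/\kappa$ times. Also, $\sum_j(b_{p_j}-b_{p_j'})\leq D$. Hence
\begin{equation}\label{eq:chain}
\sum_j G(p_j,p_j')\leq 3D/\kappa.
\end{equation}

Put $\vec e=(1,\ldots,1,-1)$. Let $\mathcal E$ be the set of $p$ for which there is an $\epsilon>0$ with $p\pm\epsilon\vec e\in\Omega$ and $G(p-\epsilon\vec e,p+\epsilon\vec e)>M\epsilon$. This set is open, because $G$ is monotone and $\epsilon$ may be increased slightly. By (\ref{eq:chain}) and Lemma~\ref{lem:cover}, each line parallel to $\vec e$, parametrized by $\tau$, meets $\mathcal E$ in a set of measure at most $30D/(\kappa M)$. The lines that meet $\Omega$ are indexed by $\vec w+\tau\vec 1$, which lies in a cube of side $2$. By Fubini's theorem, $\mathcal E$ has volume at most $2^{n-1}\cdot30D/(\kappa M)=\kappa$. Let $K$ consist of the points of $\Omega\setminus\mathcal E$ that are more than $\kappa$ from each face of $\Omega$. Its volume is at least $1-(2n+2)\kappa=1-\eta$.

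Now take $p\in K$ and $E$ as in the statement, and write $p^\pm=p\pm\epsilon\vec e$. By (\ref{eq:prokhorov}), the slices $H_{p^-}$, $H_p$, $H_{p^+}$ and $E_p$ satisfy (\ref{eq:sandwich}). Suppose $t$ is quiet for $(p^-,p^+)$. We have already seen that (R1) holds. Let $S$ and $A$ be as in (R2). The set $R(S)\subseteq U_{p^+}(t)$ has mass at least $\tau-\epsilon\geq\kappa$, so it meets a cluster of $H_{p^-}(t)$. By injectivity, this cluster is $A$. Thus $S$ and $A$ intersect when pulled back to $R$, which gives (R2). Since $\gamma(p^-,p^+)\leq M\epsilon$, Lemma~\ref{lem:sandwich} proves (i).

For (ii), put $\alpha=2M\epsilon/\beta$. By Markov's inequality, the set $N$ on which $b_{p^-}-b_{p^+}>\kappa M\epsilon/\beta$ has mass at most $\beta$. Let $y,y'\notin N$ lie in one cluster of $H_{p^+}(s)$. The interval $(s+\kappa M\epsilon/\beta,\,s+\alpha]$ is longer than $M\epsilon$, so it contains a quiet value $t$. Both points lie in $U_{p^-}(t)$, and by injectivity they lie in one cluster of $H_{p^-}(t)$. So $H_{p^+}(s)\leq H_{p^-}(s+\alpha)$ off $N$. Together with (\ref{eq:sandwich}), this proves (ii).
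\end{proof}

\section{Slice Stability for Lesnick Clusterings}

\subsection{Comparing Lesnick Clusterings}
Throughout this section, $Y$ is a data space of diameter at most $D$, where $D>0$. Balls $B(y,s)$ are closed, and are empty for $s<0$. We order pairs by setting $(s,k)\leq(s',k')$ when $s\leq s'$ and $k\geq k'$.

\begin{defn}
For $k>0$, the set of core points is
\[ Y_{s,k}=\{y\in Y\mid \mu(B(y,s))\geq k\}. \]
The Lesnick complex is the Vietoris--Rips complex of $Y_{s,k}$ at scale $s$, and $LY(s,k)$ is the clustering of $Y_{s,k}$ by its path components. For $k\leq0$, put $LY(s,k)=\{Y\}$. The slices of $LY$ are $L_kY=LY(-,k)$ and $P_sY=LY(s,-)$. We write $L_k^\tau Y$ for $L_kY$ with the clusters of mass less than $\tau$ removed.
\end{defn}

For $N$ points of equal mass, requiring $j$ neighbours, as in \cite{Layers, Adamyk}, corresponds to $k=(j+1)/N$. The set $Y_{s,k}$ is closed, since $\mu(B(y,s))$ is upper semicontinuous in $y$. It has finitely many clusters, all of them closed. This follows from compactness if $s>0$, and if $s=0$ the clusters are atoms of mass at least $k$.

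\begin{defn}
Let $\delta,\epsilon\geq0$. A correspondence $R$ between data spaces $X$ and $Y$ is a $(\delta,\epsilon)$-correspondence if, for all $(x,y),(x',y')\in R$ and all $s$, we have $|d(x,x')-d(y,y')|\leq\delta$ and
\[ \mu_X(B(x,s))\leq\mu_Y(B(y,s+\delta))+\epsilon,\qquad \mu_Y(B(y,s))\leq\mu_X(B(x,s+\delta))+\epsilon. \]
\end{defn}

Such a correspondence takes core points to core points and edges to edges, after a shift of both parameters. This gives the interleaving of Rolle and Scoccola \cite{RS},
\begin{equation}\label{eq:RS}
LX(s,k)\leq LY(s+\delta,k-\epsilon),\qquad LY(s,k)\leq LX(s+\delta,k-\epsilon).
\end{equation}
The diameter of $X$ is at most $D+\delta$. So, for $0<k\leq1$, the trivial bound gives a labelled interleaving of $L_kX$ and $L_kY$ with shift $D+\delta$, and likewise for the pruned slices.

The distance $\GHP(X,Y)$ is the infimum, over isometric embeddings of $X$ and $Y$ into a common space, of the larger of the Hausdorff and Prokhorov distances. If $\GHP(X,Y)<\epsilon$, then in a suitable common space $R=\{(x,y)\mid d(x,y)\leq\epsilon\}$ is a closed correspondence satisfying (\ref{eq:prokhorov}). Applying (\ref{eq:prokhorov}) to balls shows that it is a $(2\epsilon,\epsilon)$-correspondence.

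Theorem~\ref{thm:pruned} now applies to the condensed tree of HDBSCAN*, over any range of densities.

\begin{cor}\label{cor:pruned}
Let $0<k_0\leq1$ and $0<\eta<1$, and put $M=2160\,D/(k_0\eta^2)$. There is a set $K\subseteq(0,k_0)\times(0,1)$ of area at least $(1-\eta)k_0$ such that, for all $(k,\tau)\in K$ and all data spaces $X$,
\[ d_T(L_k^\tau X,L_k^\tau Y)\leq(2+M)\,\GHP(X,Y). \]
Moreover, if $\epsilon>\GHP(X,Y)$ and $0<\beta\leq1$, there is a labelled interleaving with shift $(2+2M/\beta)\epsilon$ off a set of mass at most $\beta$.
\end{cor}
\begin{proof}
Use $w=-k/k_0$ as the second parameter, with $W=(-1,0)$. For $\epsilon>\GHP(X,Y)$, the clustering $LX$ is $(2\epsilon,\epsilon/k_0)$-close to $LY$. If $\epsilon/k_0\leq\eta/6$, apply Theorem~\ref{thm:pruned} with $n=2$. Otherwise $M\epsilon\geq D$, and the trivial bound suffices.
\end{proof}

\subsection{Branch Points}
Without pruning, a long branch can have arbitrarily small mass, and the preceding argument does not apply. We use the metric in its place.

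\begin{defn}
A density $k\in(0,1)$ is $M$-stable for $Y$ if
\[ d_T(L_kX,L_kY)\leq\delta+M\epsilon \]
for every data space $X$ and every $(\delta,\epsilon)$-correspondence between $X$ and $Y$.
\end{defn}

In particular, such a density satisfies $d_T(L_kX,L_kY)\leq(2+M)\GHP(X,Y)$ for all $X$.

\begin{theorem}\label{thm:main}
Let $Y$ be a data space of diameter at most $D$.
\begin{enumerate}[label=\roman*.)]
\item Almost every $k\in(0,1)$ is $M$-stable for some finite $M$.
\item Suppose $Y\subseteq\RR^d$ with $d\geq2$, and let $0<\eta<1$. Then every $k\in(0,1)$ outside a set of measure at most $\eta$ is $M$-stable for
\[ M=640\cdot3^d\,D\,\eta^{-2+1/d}. \]
\item For almost every $s>0$, there is a finite $M$ such that $d_T(P_sX,P_sY)\leq\epsilon+M\delta$ for every $X$ and every $(\delta,\epsilon)$-correspondence between $X$ and $Y$.
\end{enumerate}
\end{theorem}

In (ii), the space $X$ need not be Euclidean. The proof rests on a condition that refers only to $Y$, but which produces regular values for every $X$.

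\begin{defn}
Let $u=(s,k)\leq v=(s',k')$, with $k'>0$. The pair $(u,v)$ is rigid if
\begin{enumerate}[label=(\alph*)]
\item every point of $Y_v$ is within distance $s$ of a point of $Y_u$, and
\item the map $LY(u)\to LY(v)$ is injective.
\end{enumerate}
\end{defn}

Surjectivity of $LY(u)\to LY(v)$ would allow a new core point to reach $Y_u$ along a long path, which a perturbation might cut. Condition (a) requires a single edge.

\begin{lem}\label{lem:rigid}
Let $(u,v)$ be rigid. Then the maps $LY(u)\to LY(w)\to LY(v)$ are bijections for all $u\leq w\leq v$.

Suppose further that $R$ is a $(\delta,\epsilon)$-correspondence, and that $v-e\leq u+e$ for $e=(\delta,-\epsilon)$. If $S\in LX(v-e)$ and $A\in LY(u)$ lie in the same cluster of $LY(v)$, then they lie in the same cluster of $LX(u+e)$.
\end{lem}
\begin{proof}
By (a), the maps from $LY(u)$ to $LY(w)$ and to $LY(v)$ are surjective. With (b), this proves the first claim.

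For the second, write $u=(s,k)$. We may assume $k>\epsilon$, since otherwise $LX(u+e)=\{X\}$. Take $(x,y)\in R$ with $x\in S$. Then $y\in Y_v$, so there is $y'\in Y_u$ with $d(y,y')\leq s$. The points $y$ and $y'$ lie in one cluster of $LY(v)$, so $y'\in A$ by (b). Choose $x'$ with $(x',y')\in R$. Both $x$ and $x'$ belong to $X_{u+e}$, and $d(x,x')\leq s+\delta$. They therefore lie in one cluster of $LX(u+e)$, and this cluster contains $S$ and $A$.
\end{proof}

Call a set $\sigma$-separated if the distances between its distinct points are greater than $\sigma$.

\begin{lem}\label{lem:count}
Let $u_1\leq v_1\leq u_2\leq\cdots\leq u_q\leq v_q$ have positive densities and scales at least $\sigma\geq0$. If none of the pairs $(u_j,v_j)$ is rigid, then $Y_{v_q}$ has a $\sigma$-separated subset with at least $q/2$ points.
\end{lem}
\begin{proof}
Suppose (a) fails for at least $q/2$ indices $j$. For each of them, choose $y_j\in Y_{v_j}$ at distance greater than $\sigma$ from every point of $Y_{u_j}$. Since $y_i\in Y_{u_j}$ for $i<j$, these points are $\sigma$-separated.

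Otherwise, (b) fails for at least $q/2$ indices. By Lemma~\ref{lem:new}, the chain $LY(u_1)\leq LY(v_1)\leq\cdots\leq LY(v_q)$ has at least $q/2$ new clusters. Choose a point in each. At the later of their two stages, any two of these points are core points in different clusters. So their distance is greater than $\sigma$.
\end{proof}

For $I=[a,b]\subseteq(0,1]$, say that $I$ is rigid at $t$ if the pair $((t,b),(t,a))$ is rigid. This always holds for $t<0$ and for $t\geq D$. Let $\gamma(I)$ be the supremum of the lengths of the intervals of scales on which $I$ is nowhere rigid, or zero if there are none. In particular, $\gamma(I)=0$ when $a=b$.

\begin{prop}\label{prop:gamma}
If there is a $(\delta,\epsilon)$-correspondence between $X$ and $Y$, and $I=[k-\epsilon,k+\epsilon]\subseteq(0,1]$, then
\[ d_T(L_kX,L_kY)\leq\delta+\gamma(I). \]
\end{prop}
\begin{proof}
By (\ref{eq:RS}), the slices $H^-=L_{k+\epsilon}Y$, $H=L_kY$, $H^+=L_{k-\epsilon}Y$ and $E=L_kX$ satisfy (\ref{eq:sandwich}). For $u=(t,k+\epsilon)$ and $v=(t,k-\epsilon)$, we have $v-e=(t-\delta,k)$ and $u+e=(t+\delta,k)$. So Lemma~\ref{lem:rigid} shows that $t$ is regular whenever $I$ is rigid at $t$. Now apply Lemma~\ref{lem:sandwich}.
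\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\sigma>0$, let $N(\sigma)<\infty$ be the largest size of a $\sigma$-separated subset of $Y$.

(i) Let $J\subseteq(0,1)$ be a closed interval that does not contain the mass of any atom. We claim that there is $\sigma>0$ such that no ball of radius less than $\sigma$ has mass in $J$. If not, there are balls $B(y_i,t_i)$ with mass in $J$ such that $t_i\to0$ and, after passing to a subsequence, $y_i\to y$. Then $\mu(B(y_i,t_i)\setminus\{y\})\to0$. The masses can therefore accumulate only at $0$ or at $\mu(\{y\})$, a contradiction.

It follows that $Y_{t,a}=Y_{t,b}$ for $t<\sigma$ and $[a,b]\subseteq J$, so every closed subinterval of $J$ is rigid at such $t$. Let $I_1,\ldots,I_q\subseteq J$ be disjoint closed intervals. At a fixed $t\geq\sigma$, their endpoints give a chain of parameters. By Lemma~\ref{lem:count}, at most $2N(\sigma)$ of the intervals fail to be rigid at $t$. Choose for each $I_j$ an interval of scales on which it is nowhere rigid. These cover $[0,D]$ at most $2N(\sigma)$ times, so
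\[ \sum_j\gamma(I_j)\leq 2N(\sigma)D. \]
Apply Lemma~\ref{lem:cover} with $M\to\infty$. For almost every $k$ in the interior of $J$, there are $M$ and $\epsilon_0>0$ such that $\gamma([k-\epsilon,k+\epsilon])\leq M\epsilon$ for $\epsilon\leq\epsilon_0$. Using Proposition~\ref{prop:gamma} for $\epsilon\leq\epsilon_0$ and the trivial bound for $\epsilon>\epsilon_0$, we see that $k$ is $\max\{M,D/\epsilon_0\}$-stable. The masses of the atoms can accumulate only at $0$, so countably many intervals $J$ cover all but countably many points of $(0,1)$.

(ii) Let $0<\kappa<1$ and $0<t\leq D$, and let $F\subseteq Y_{t,\kappa}$ be $t$-separated. By comparing volumes, a ball of radius $r$ in $\RR^d$ contains at most $(1+2r/t)^d$ points of $F$. Taking $r=D$ gives $|F|\leq(3D/t)^d$. Taking $r=t$ shows that the balls $B(y,t)$ with $y\in F$ cover each point at most $3^d$ times. Each has mass at least $\kappa$, so $|F|\leq3^d/\kappa$.

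Arguing from Lemma~\ref{lem:count} as before, intervals $I_j\subseteq[\kappa,1]$ with disjoint interiors satisfy
\begin{equation}\label{eq:length}
\sum_j\gamma(I_j)\leq2\cdot3^d\int_0^D\min\Big\{\frac1\kappa,\Big(\frac Dt\Big)^d\Big\}\,dt\leq4\cdot3^dD\kappa^{-1+1/d}=:V.
\end{equation}
Take $\kappa=\eta/4$. The constant $M$ in the statement is at least $10V/\kappa$, so the exceptional set in Lemma~\ref{lem:cover}, for $J=[\kappa,1]$, has measure at most $\kappa$. Remove this set, together with $(0,2\kappa)$ and $(1-\kappa,1)$. For each remaining $k$, Proposition~\ref{prop:gamma} gives the required estimate when $\epsilon\leq\kappa$. When $\epsilon>\kappa$, we have $M\epsilon\geq D$, and the trivial bound applies.

(iii) We use $t=-k$ as the parameter of the slice. By (\ref{eq:RS}), the slices $H^-=P_{s-\delta}Y$, $H=P_sY$, $H^+=P_{s+\delta}Y$ and $E=P_sX$ satisfy (\ref{eq:sandwich}), with $\epsilon$ in the role of $\delta$. The values with $k\leq0$ or $k>1$ are regular. For $0<k\leq1$, put $u=(s-\delta,k)$ and $v=(s+\delta,k)$, so that $v-e=(s,k+\epsilon)$ and $u+e=(s,k-\epsilon)$. By Lemma~\ref{lem:rigid}, the value $-k$ is regular whenever $(u,v)$ is rigid.

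For an interval of scales $I=[a,b]$, let $\gamma'(I)$ be the supremum of the lengths of the subintervals of $(0,1]$ on which $((a,k),(b,k))$ is nowhere rigid. Lemma~\ref{lem:sandwich} gives
\[ d_T(P_sX,P_sY)\leq\epsilon+\gamma'([s-\delta,s+\delta]). \]
By Lemma~\ref{lem:count}, disjoint intervals $I_j\subseteq[\sigma,1/\sigma]$ satisfy $\sum_j\gamma'(I_j)\leq2N(\sigma)$. We conclude as in (i), using Lemma~\ref{lem:cover} and the trivial bound $d_T(P_sX,P_sY)\leq1$, and letting $\sigma\to0$.
\end{proof}

\begin{note}
The same estimate controls the dependence of $L_kY$ on $k$. Lemma~\ref{lem:sandwich}, with $H=H^-=L_bY$, $E=H^+=L_aY$ and $\delta=0$, gives $d_T(L_aY,L_bY)\leq\gamma([a,b])$. So, for $Y\subseteq\RR^d$ with $d\geq2$, the total variation of $k\mapsto L_kY$ on $[\kappa,1]$ is at most the number $V$ in (\ref{eq:length}), however many points $Y$ has.
\end{note}

\subsection{Layer Points}
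A labelled interleaving must control the layer point at which each point of $Y$ enters the hierarchy. This is still possible for most densities, with a weaker modulus.

\begin{theorem}\label{thm:layers}
Let $Y\subseteq\RR^d$ with $d\geq1$, and let $0<\eta<1$. For all $k\in(0,1)$ outside a set of measure at most $\eta$, every $(\delta,\epsilon)$-correspondence between a data space $X$ and $Y$ gives a labelled interleaving of $L_kX$ and $L_kY$ with shift
\[ \alpha=\delta+18\,D\,(\epsilon/\eta)^{1/(d+1)}. \]
The persistent homology modules of the Lesnick complexes at density $k$ are then $\alpha$-interleaved in every degree.
\end{theorem}
\begin{proof}
For $z\in\RR^d$, let $r_k(z)=\min\{s\mid\mu(B(z,s))\geq k\}$. This is $1$-Lipschitz in $z$ and nondecreasing in $k$, and it lies between $d(z,Y)$ and $d(z,Y)+D$. For $I=[a,b]\subseteq(0,1)$, put $g_I=r_b-r_a$ and $\rho(I)=\max_Y g_I$. Then $g_I\geq\rho(I)/2$ on some ball of radius $\rho(I)/4$ centred in $Y$. All these balls lie in a fixed ball of radius $2D$. Disjoint intervals satisfy $\sum_j g_{I_j}\leq D$, and integrating over the fixed ball gives
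\[ \sum_j\rho(I_j)^{d+1}\leq2\cdot8^dD^{d+1}=:V. \]
Apply Lemma~\ref{lem:cover} to $\rho^{d+1}$ with $M=20V/\eta$. Remove the exceptional set, and the densities within $\eta/4$ of $0$ or $1$. For each remaining $k$ and each $\epsilon\leq\eta/4$, the number $\rho=\rho([k-\epsilon,k+\epsilon])$ satisfies
\[ \rho\leq D\,(40\cdot8^d\epsilon/\eta)^{1/(d+1)}\leq18\,D\,(\epsilon/\eta)^{1/(d+1)}. \]
By the definition of $\rho$, we have $Y_{s,k-\epsilon}\subseteq Y_{s+\rho,k+\epsilon}$ for all $s$. Hence
\[ R(X_{s,k})\subseteq Y_{s+\delta,k-\epsilon}\subseteq Y_{s+\alpha,k},\qquad R(Y_{s,k})\subseteq R(Y_{s+\rho,k+\epsilon})\subseteq X_{s+\alpha,k}. \]
When $\epsilon>\eta/4$, we have $\alpha\geq D+\delta$, so again $R(X_{s,k})\subseteq Y_{s+\alpha,k}$ and $R(Y_{s,k})\subseteq X_{s+\alpha,k}$.

Since $\alpha\geq\delta$, if $\sigma$ is a simplex of either Lesnick complex at $(s,k)$, then every non-empty finite subset of $R(\sigma)$ is a simplex of the other at $(s+\alpha,k)$. This gives the labelled interleaving. As in \cite{CdSO}, any maps $X\to Y$ and $Y\to X$ chosen from $R$ are simplicial, and their composites are contiguous to the inclusions. They therefore induce an interleaving in homology.
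\end{proof}

\subsection{Samples and Retracts}
Let $X\subseteq Y$ be a finite sample with probability measure $\nu$. Let $h(Y,X)=\max_{y\in Y} d(y,X)$, and let
\[ \Delta(X)=\sup_{x\in X,\ s\geq0}\big|\nu(B(x,s))-\mu(B(x,s))\big|. \]
By the triangle inequality, the pairs with $d(x,y)\leq h(Y,X)$ form a $(2h(Y,X),\Delta(X))$-correspondence. So every $M$-stable density satisfies
\begin{equation}\label{eq:sample}
d_T(L_kX,L_kY)\leq2h(Y,X)+M\Delta(X).
\end{equation}

\begin{cor}
Let $X$ consist of $m\geq2$ independent samples from $\mu$, with the empirical measure. With probability at least $1-2/m^2$, for every $M$ and every $M$-stable density $k$,
\[ d_T(L_kX,L_kY)\leq2h(Y,X)+3M\sqrt{(\log m)/m}. \]
\end{cor}
\begin{proof}
The empirical distribution function of $r$ independent copies of a real random variable is uniformly within $u$ of the true one, except with probability at most $2e^{-2ru^2}$ \cite{Massart}. Condition on one sample point and apply this to its distances from the other $m-1$, with $u=\sqrt{3(\log m)/m}$. A union bound shows that $\Delta(X)\leq u+1/m\leq3\sqrt{(\log m)/m}$, except with probability at most $2/m^2$. Now use (\ref{eq:sample}).
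\end{proof}

Finally, suppose that $Y$ is finite, and let $H$ be $L_kX$ or $L_kY$. Following \cite{Branches, Adamyk}, let $\Gamma(H)$ be the poset of pairs $(s,S)$ with $S\in H(s)$, ordered by scale and inclusion. Such a pair is a layer point if $S$ is not a cluster at any smaller scale. It is a branch point if, just below $s$, the number of clusters contained in $S$ is different from one. These form subposets $\Br(H)\subseteq\Lambda(H)\subseteq\Gamma(H)$. Every element of $\Gamma(H)$ has a greatest layer point and a greatest branch point below it, which defines order preserving maps $m_\Lambda$ and $m_{\Br}$.

\begin{cor}\label{cor:retract}
Let $k$ be $M$-stable for a finite data space $Y$, and let $X\subseteq Y$ be any sample. Suppose that the scales of any two distinct, comparable branch points of $L_kX$ differ by more than $4h(Y,X)+2M\Delta(X)$. Then $\Br(L_kX)$ is a retract of $\Lambda(L_kY)$. The same holds with $L_kX$ and $L_kY$ exchanged.
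\end{cor}
\begin{proof}
We adapt the argument of \cite{Adamyk}. By (\ref{eq:sample}), there is a tree interleaving $(\varphi,\psi)$ with a shift $\alpha$ such that all the differences of scales in the hypothesis exceed $2\alpha$. Put $f=m_\Lambda\varphi$ and $g=m_{\Br}\psi$, and let $b\in\Br(L_kX)$. The element $\psi\varphi(b)$ lies $2\alpha$ above $b$, so $gf(b)\leq m_{\Br}\psi\varphi(b)=b$. If $b$ is minimal, equality follows. Otherwise, there are branch points $b_1,b_2<b$ with no common upper bound strictly below $b$. By induction, $b_i=gf(b_i)\leq gf(b)$, and so $gf(b)=b$. The argument is symmetric in the two clusterings.
\end{proof}

\section{Extremal Cases of Slice Stability}\label{sec:examples}

In each example below, $X$ is the same metric space as $Y$, with a mass of at most $\epsilon$ moved. So $\GHP(X,Y)\leq\epsilon$, and the identity is a $(0,\epsilon)$-correspondence. We begin with a single space on which the H\"older exponent of Theorem~\ref{thm:layers} is attained throughout an interval of densities. It uses the interlacing of binary digits, as in Lebesgue's space-filling curve.

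\begin{prop}
Let $d\geq1$ and $0<\theta<1/2$. There are a data space $Y\subseteq\RR^d$ and a constant $c>0$ with the following property. For every $0<\epsilon<\theta$, there is an $X$ as above such that, for every $k\in(\theta,1-\theta-\epsilon)$, any labelled interleaving of $L_kX$ and $L_kY$ given by the identity has shift at least $c\,\epsilon^{1/(d+1)}$.
\end{prop}
\begin{proof}
Let $p_0,\ldots,p_d$ be the vertices of a regular simplex inscribed in the unit sphere. For $\vec t\in[0,1]^{d+1}$, let $z(\vec t\,)$ and $r(\vec t\,)$ be the centre and radius of the sphere through the points $(1+\lambda t_j)p_j$. Fix $0<\lambda\leq1/10$ so small that $|z(\vec t\,)|\leq1/10$ for all $\vec t$. Then $9/10\leq r(\vec t\,)\leq6/5$. For $|z|\leq1/10$, the function $t\mapsto|(1+\lambda t)p_j-z|$ has derivative at least $\lambda/2$ on $[0,1]$.

Write $t\in[0,1)$ as $\sum_{i\geq1}b_i2^{-i}$, with binary digits that are not eventually all $1$, and put
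\[ F_j(t)=\sum_{i\geq1}b_i\,2^{-(i-1)(d+1)-j-1}\qquad(0\leq j\leq d). \]
Each $F_j$ is increasing and right continuous, so it is the distribution function of a measure on $[0,1)$. Transport this measure to the segment from $p_j$ to $(1+\lambda)p_j$, and call the result $\nu_j$. The $\nu_j$ have total mass $1$. The function $F(\vec t\,)=\sum_jF_j(t_j)$ interlaces the digits of the $t_j$. Consequently, each closed dyadic interval in $[0,1]$ of length $2^{-i(d+1)}$ contains the image under $F$ of a half-open dyadic cube of side $2^{-i}$.

Let $Y$ be the union of the ball $B(0,1/10)$, the $d+1$ segments, and the point $3p_0$. Give the ball a uniform mass $\theta$, give $3p_0$ mass $\theta$, and give the segments the measure $(1-2\theta)\sum_j\nu_j$. To obtain $X$, move a mass $\epsilon$ from the ball to $3p_0$.

Let $i$ be the least integer with $2^{-i(d+1)}\leq\epsilon/3$. There is a dyadic cube $Q$ of side $2^{-i}$ on which $\theta+(1-2\theta)F$ takes values in $(k,k+\epsilon)$. Let $\vec t$ be the centre of $Q$, and put $z=z(\vec t\,)\in Y$. Suppose $|s-r(\vec t\,)|\leq\lambda2^{-i}/5$. By the derivative bound, the sphere of radius $s$ about $z$ cuts the segments at parameters $\vec t\,'\in Q$. The ball $B(z,s)$ contains $B(0,1/10)$ and misses $3p_0$, so
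\[ \mu_Y(B(z,s))=\theta+(1-2\theta)F(\vec t\,')\in(k,k+\epsilon),\qquad\mu_X(B(z,s))<k. \]
Thus $z$ is a core point of $Y$, but not of $X$, throughout an interval of scales of length $2\lambda2^{-i}/5$. By the choice of $i$, this length is at least $(\lambda/5)(\epsilon/3)^{1/(d+1)}$.
\end{proof}

The next three examples use the following observation. Suppose $H$ is constant on $[s_0,s_1)$, and $E$ has fewer clusters than $H$ throughout this interval. Then $d_T(E,H)\geq(s_1-s_0)/2$, since an interleaving with a smaller shift would factor a bijection through a smaller set.

\begin{exmp}\label{ex:grid}
The exponent of $\eta$ in Theorem~\ref{thm:main}(ii) is optimal. Let $Y$ be the grid $\{0,1/q,\ldots,(q-1)/q\}^d$, with $J=q^d>4$ points. Give the points the masses
\[ m_i=\frac1{2J}+\frac{i-1/2}{J^2}\qquad(1\leq i\leq J). \]
If $k\in(m_{i-1},m_i]$ with $2\leq i\leq J-1$, move a mass $J^{-2}$ from the $i^{th}$ point to the last. This removes one cluster on $[0,1/q)$. So $k$ is not $M$-stable for any $M<J^{2-1/d}/2$. These densities form a set of measure greater than $\eta=1/(2J)$.
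\end{exmp}

\begin{exmp}
The exponent of $\eta$ in Corollary~\ref{cor:pruned} is optimal. Take $J>4$ points with masses $m_i/4$, for $m_i$ as in Example~\ref{ex:grid}, and three more points of mass $1/4$ each. Let the distance be $1$ between the two groups and $2$ within each group. For $1/2<k<3/4$ and $1\leq s<2$, the clusters are the single points of the first group. If $4\tau\in(m_{i-1},m_i]$ with $2\leq i\leq J-1$, move a mass $\epsilon=1/(4J^2)$ from the $i^{th}$ point to the $J^{th}$. Then $d_T(L_k^\tau X,L_k^\tau Y)\geq1/2=2J^2\epsilon$. These pairs $(k,\tau)$ form a set of area greater than $\eta=1/(32J)$.
\end{exmp}

\begin{exmp}
Without pruning, there is no uniform bound for all metric spaces. Take points $a_1,\ldots,a_J$ of mass $1/J$ and points $y_1,\ldots,y_J$ of mass zero. Put $d(a_i,y_j)=1$ for $i\leq j$, and let all other nonzero distances be $2$. For $2/J<k\leq1-1/J$ and $1\leq s<2$, the clusters are the single points $y_j$ with $j\geq kJ$. Moving the mass of $a_1$ to $a_J$ removes one of them. So none of these densities is $M$-stable for $M<J/2$.
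\end{exmp}

\begin{exmp}
The exceptional set in Theorem~\ref{thm:main}(i) can contain any given null set $Z\subseteq(1/2,1)$. Choose open sets $U_i\supseteq Z$ of Lebesgue measure $|U_i|\leq2^{-i}$, and put
\[ Q(k)=1+\frac1{20}\Big(k+\sum_{i\geq1}\big|U_i\cap[0,k]\big|\Big)\qquad(0\leq k\leq1). \]
This function is continuous and strictly increasing, and it has infinite derivative at each point of $Z$. Let $Y\subseteq\RR^2$ consist of the origin and the annulus $1\leq|y|\leq11/10$, with the rotation invariant measure satisfying $\mu(B(0,Q(k)))=k$. A ball of radius at most $11/10$ centred in the annulus has mass at most $1/2$. So, for $k>1/2$, the clustering $L_kY(s)$ is empty when $s<Q(k)$.

To obtain $X$, multiply $\mu$ by $1-\epsilon$ and place a mass $\epsilon$ at the origin. The origin is then a core point of $X$ at scale $Q(k-\epsilon(1-k))$. Hence
\[ d_T(L_kX,L_kY)\geq Q(k)-Q(k-\epsilon(1-k)), \]
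and for $k\in Z$ the ratio of the right side to $\epsilon$ tends to infinity as $\epsilon\to0$.
\end{exmp}

\end{document}
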